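# Exact Learning Curves of Kernel Conjugate Gradient Methods with Random Projections, and the Cost of Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel conjugate gradient methods (KCGM) with random projections attain optimal rates, but their output is a nonlinear function of the labels. We ask which spectral filter they actually apply. Under power-law assumptions and Gaussian noise, we prove that KCGM is asymptotically a linear estimator. Its filter solves an extremal problem for entire functions of exponential type and depends on the noise-to-signal ratio. This gives the error as a function of the iteration number, with its exact constant, in a scale of norms. As a consequence, averaging KCGM over $N$ machines loses only a bounded factor in asymptotic prediction error if and only if $2\zeta+\gamma<3/2$, where $\zeta$ and $\gamma$ are the source and capacity exponents. Above this threshold the loss is a power of $N$, which we determine. Minimizing a stronger residual norm over the same Krylov space makes it bounded again.

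## 1 Introduction

Let $H$ be a separable Hilbert space, and let $(x_i,y_i)_{i=1}^n$ be drawn independently from a distribution $\rho$ on $H\times\mathbb R$. The task is to find $\omega\in H$ for which $\mathbb E(\langle\omega,x\rangle-y)^2$ is small. Kernel regression is the case where $x$ is a feature vector.

Lin and Cevher [10] restrict the normal equation to a sketched or subsampled subspace, run a conjugate gradient iteration, and stop it early. They prove optimal rates for arbitrarily smooth targets. The difficulty in their analysis is that the filter applied to the data is a polynomial chosen by the labels.

Their proof bounds this polynomial without identifying it. It therefore gives no formula for the curves of error against iteration number in their experiments, and no comparison with ridge regression beyond rates. It also leaves open whether KCGM can be averaged over machines, as linear methods can.

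In this paper we identify the polynomial. If the covariance eigenvalues behave like $(d/j)^{1/\gamma}$, then $t$ iterations act at the regularization scale

$$
\Lambda(t)=\Big(\frac{2\gamma+1}{4\gamma t}\Big)^{2}\Big(\frac{d}{k_\gamma t}\Big)^{1/\gamma},
\qquad k_\gamma=\frac{\Gamma(\gamma+1/2)}{\sqrt\pi\,\Gamma(\gamma+1)} .
\tag{1}
$$

At this scale the polynomial converges to a deterministic entire function, and the error has an exact limit (Theorem 3.1).

The nonlinearity survives in the limit, because the shape of the filter depends on how much noise is being fitted. A machine whose output will be averaged has to run past its own best iteration. It then uses a filter shaped mostly by noise, and this filter decays slowly. The result is a sharp threshold for averaging (Theorem 3.3), although KCGM on one machine does not saturate.

**Related Works.** Rates for KCGM were proved in [2], and with projections in [10]. Oracle inequalities and comparisons with linear methods, up to constant factors, are given in [6, 7]. For linear methods, [9] derives exact learning curves, [17] gives recent rates with projections, and [11, 13, 18] show that averaging preserves optimal rates. Deterministic limits for conjugate gradients on sample covariance matrices of proportional dimensions appear in [14]. We know of no exact asymptotic risk for early-stopped KCGM in nonparametric regression, and of no analysis of its average.

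The exponent in (1) is known for deterministic problems [4, Chapter 7], [16]. Our proof uses three ideas from approximation theory: constrained equilibrium measures [15], which were applied to conjugate gradients in [1]; their representation as mixtures of arcsine laws [8]; and the comparison of Christoffel functions by localization [12]. Scaling limits for one fixed measure that varies regularly at a point are studied in [3]. Here the measure is random, changes with $n$, and crosses from one power law to another at the scale of interest.

**Organization.** Section 2 defines the algorithm and the limiting filter. Section 3 states the results, Section 4 works out the example simulated in [10], and Section 5 contains the proofs.

## 2 Kernel Conjugate Gradient Methods and Their Limiting Filter

### 2.1 Notations and Auxiliary Operators

We assume $\|x\|\le\kappa$ almost surely. Let $\mathcal S:H\to L^2_{\rho_X}$ send $\omega$ to $\langle\omega,\cdot\rangle$, and put $\mathcal T=\mathcal S^*\mathcal S$ and $\mathcal L=\mathcal S\mathcal S^*$. We take $\mathcal T$ to be injective. Write $\tau_1\ge\tau_2\ge\cdots$ for the positive eigenvalues of $\mathcal L$ and $\varphi_j$ for orthonormal eigenfunctions. For $0\le a\le1/2$,

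$$
\|\mathcal L^{-a}\mathcal S\omega\|_\rho=\|\mathcal T^{1/2-a}\omega\| .
$$

The sampling operator is $\mathcal S_{\mathbf x}\omega=n^{-1/2}(\langle\omega,x_i\rangle)_i$, and $\mathcal T_{\mathbf x}=\mathcal S_{\mathbf x}^*\mathcal S_{\mathbf x}$. We write $\bar{\mathbf y}=n^{-1/2}(y_i)_i$, and $\bar g=n^{-1/2}(g(x_i))_i$ for a function $g$. The symbol $\sim$ means that the ratio tends to $1$, and $\asymp$ that it stays between positive constants.

### 2.2 Kernel Conjugate Gradient Methods with Projection

For an orthogonal projection $P$ on $H$, put $\mathcal U=P\mathcal T_{\mathbf x}P$ and $b=P\mathcal S_{\mathbf x}^*\bar{\mathbf y}$. Fix an integer $r\ge1$.

**Algorithm 1.** The iterate $\omega_t$ minimizes $\|\mathcal U^{(r-1)/2}(\mathcal U\omega-b)\|$ over $\operatorname{span}\{b,\mathcal Ub,\dots,\mathcal U^{t-1}b\}$. The minimal value is denoted by $\mathrm{res}_t$.

The case $r=1$ is the algorithm of [10]. We have $b-\mathcal U\omega_t=p_t(\mathcal U)b$ for a polynomial $p_t$ of degree at most $t$ with $p_t(0)=1$, called $p_t^{(r)}$ there. If $b$ has nonzero components in more than $t$ eigenspaces of $\mathcal U$, then $p_t$ is unique and all its roots are positive [5, Chapter 2].

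A *filter* is a smooth even function $F$ with $F(0)=1$. It defines the linear estimator

$$
\omega^{F,\lambda}=\lambda^{-1}q(\mathcal U/\lambda)\,b,\qquad q(u)=\frac{1-F(\sqrt u)}{u}.
\tag{2}
$$

Ridge regression corresponds to $F(\xi)=1/(1+\xi^2)$.

### 2.3 The Limiting Filter

Let $\zeta>0$, $0<\gamma<1$ and $\theta>0$, and define on $(0,\infty)$ the weight

$$
W_\theta(\xi)=\xi^{2r}\big(4\zeta\,\xi^{4\zeta-1}+2\gamma\theta\,\xi^{-2\gamma-1}\big).
$$

Call $F$ *admissible* if it is an even real entire function of exponential type at most $1$ with $F(0)=1$. Put

$$
E_\theta=\min_{F\text{ admissible}}\int_0^\infty F^2W_\theta\,d\xi .
\tag{3}
$$

By Lemma 5.1 there is a unique minimizer, which we call $F_\theta$. For a norm index $a$, the bias and variance of a filter are

$$
B(F)=4\zeta\int_0^\infty F^2\,\xi^{4\zeta-4a-1}d\xi,\qquad
V(F)=2\gamma\int_0^\infty(1-F)^2\,\xi^{-2\gamma-4a-1}d\xi .
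$$

## 3 Main Results

### 3.1 Assumptions

An exact constant requires asymptotic equalities in place of the usual source and capacity inequalities.

**Assumption 1.** $y=f(x)+\varepsilon$, where $f=\sum_jf_j\varphi_j$ and $\varepsilon\sim N(0,\sigma^2)$ is independent of $x$, with $\sigma>0$.

**Assumption 2.** $\sum_{j:\tau_j\le u}f_j^2\sim R^2u^{2\zeta}$ as $u\to0$, for some $R,\zeta>0$.

This implies the Hölder source condition with every exponent below $\zeta$.

**Assumption 3.** For some $d>0$ and $\gamma\in(0,1)$, we have $\tau_j\sim(d/j)^{1/\gamma}$ and $\tau_j-\tau_{j+1}\asymp j^{-1-1/\gamma}$. Moreover, $s:=2\zeta+\gamma>1$.

The gaps matter because a Krylov method sees a repeated eigenvalue only once.

**Assumption 4.** $P$ depends only on the inputs and on independent randomness, and

$$
\|(I-P)\mathcal T^{1/2}\|=o_P(n^{-\alpha/s}),\qquad
\alpha=\begin{cases}1/2,&\zeta<1,\\ \zeta,&\zeta\ge1.\end{cases}
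$$

This holds for $P=I$. By [10, Section 5.6], it also holds for subgaussian or randomized orthogonal sketches of dimension $m\ge n^{2\alpha\gamma/s+\epsilon}$, and for plain Nyström subsampling with $m\ge n^{2\alpha/s+\epsilon}$, for any fixed $\epsilon>0$.

Assumptions 1–4 are in force from now on, and $a$ satisfies $0\le a\le1/2$ and $a<\zeta$. For $\theta>0$, define $\lambda_n(\theta)$ and the real number $t_n(\theta)$ by

$$
\lambda_n(\theta)=\Big(\frac{\sigma^2d}{\theta R^2n}\Big)^{1/s}=\Lambda(t_n(\theta)).
\tag{4}
$$

Thus $\theta$ is the ratio of noise to signal at the scale $\lambda_n(\theta)$. As $\theta$ varies, $t_n(\theta)$ runs through all positive multiples of $n^{\gamma/((2\gamma+1)s)}$.

### 3.2 General Results for Kernel Conjugate Gradient Methods with Projection

**Theorem 3.1.** *Fix $\theta>0$ and let $\lambda=\lambda_n(\theta)$. Let $t$ be an iteration number, possibly depending on the data, with $t/t_n(\theta)\to1$ in probability. Then the following hold.*

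1. *$p_t(\lambda\xi^2)\to F_\theta(\xi)$ in probability, uniformly on compact subsets of $\mathbb C$, and $\mathrm{res}_t^2=R^2\lambda^{2\zeta+r}(E_\theta+o_P(1))$.*
2. *$\|\mathcal L^{-a}\mathcal S(\omega_t-\omega^{F_\theta,\lambda})\|_\rho=o_P(\lambda^{\zeta-a})$.*
3. *The error satisfies*
$$
\|\mathcal L^{-a}(\mathcal S\omega_t-f)\|_\rho^2=R^2\lambda^{2(\zeta-a)}\big(B(F_\theta)+\theta V(F_\theta)+o_P(1)\big).
$$

The limit does not involve $P$. Sketched, Nyström and classical KCGM therefore have the same learning curve, including its constant and the iteration at which each point of it is reached.

### 3.3 Results for the Discrepancy Rule

**Corollary 3.2.** *Fix $c>0$, and let $\hat t$ be the first $t$ with $\mathrm{res}_t\le c\,n^{-(\zeta+r/2)/s}$. There is a unique $\theta>0$ with*

$$
c^2=R^2\Big(\frac{\sigma^2d}{\theta R^2}\Big)^{(2\zeta+r)/s}E_\theta ,
\tag{5}
$$

*and $\hat t/t_n(\theta)\to1$ in probability. Hence Theorem 3.1 applies to $\hat t$.*

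For $r=1$ this is the stopping rule of [10]. Every positive value of its constant gives the optimal order in the present model.

### 3.4 Results for Averaged Kernel Conjugate Gradient Methods

Suppose that each of $N$ machines holds an independent sample of size $n$ and its own projection. Each runs Algorithm 1 for $(1+o_P(1))t_n(\theta)$ iterations, for example by using the discrepancy rule with a common constant. Let $\bar\omega$ be the mean of their outputs. Define

$$
C_N=\inf_{\theta>0}\ \theta^{-2(\zeta-a)/s}\Big(B(F_\theta)+\frac\theta NV(F_\theta)\Big),
\qquad
\mathrm{Loss}(N)=\frac{C_N}{C_1\,N^{-2(\zeta-a)/s}} .
$$

**Theorem 3.3.** *For fixed $N$ and $\theta$, and $\lambda=\lambda_n(\theta)$,*

$$
\|\mathcal L^{-a}(\mathcal S\bar\omega-f)\|_\rho^2=R^2\lambda^{2(\zeta-a)}\Big(B(F_\theta)+\frac\theta NV(F_\theta)+o_P(1)\Big).
\tag{6}
$$

*Thus $\mathrm{Loss}(N)$ is the limiting ratio between the squared error of the average and that of one run on all $Nn$ points, each optimized over $\theta$. With $s_*=r+\frac12+2a$, uniformly in $N\ge2$,*

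$$
\mathrm{Loss}(N)\asymp
\begin{cases}
1,& s<s_*,\\
(\log N)^{(\gamma+2a)/s},& s=s_*,\\
N^{(\gamma+2a)(1/s_*-1/s)},& s>s_* .
\end{cases}
$$

For the algorithm of [10] and the prediction error, $s_*=3/2$. In particular, when $\gamma>1/2$, the loss is polynomial for every $\zeta\ge1/2$.

For a fixed linear filter with enough decay, (6) holds with $B$ and $V$ independent of $\theta$ (Lemma 5.9). The substitution $\theta\mapsto N\theta$ then shows that its loss equals $1$. The loss of KCGM is therefore due to its nonlinearity. Any $r>s-1/2$ makes the loss bounded.

**Remark 3.4.** In Theorem 3.3, $n\to\infty$ first, and all machines use the same $\theta$. We do not treat $N$ growing polynomially in $n$, or iteration numbers of a different order than $t_n(\theta)$. Assumption 4 also asks for a smaller projection error than the rate bounds of [10] do.

## 4 An Example

The simulations in [10] use the kernel $1+\min(x,x')$, uniform inputs on $[0,1]$, the target $f(x)=|x-\frac12|-\frac12$, and $\sigma=1$. We take $r=1$ and $a=0$.

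The eigenfunctions are proportional to $\cos(w_j(1-x))$, where $w_j\tan w_j=1$. Hence $\tau_j=w_j^{-2}$ with $w_j=(j-1)\pi+O(1/j)$. Integration by parts gives $w_j^2f_j=\varphi_j(0)+\varphi_j(1)-2\varphi_j(\frac12)$, so

$$
w_j^4f_j^2=32\cdot\mathbf 1_{\{j\equiv3\bmod4\}}+o(1).
$$

Assumptions 1–3 hold with $\gamma=\frac12$, $d=\frac1\pi$, $\zeta=\frac34$ and $R^2=\frac8{3\pi}$. Both projections used in those simulations satisfy Assumption 4. We get $\Lambda(t)=1/(4t^4)$, and if $6t^8/n\to\theta$, then

$$
\|\mathcal S\omega_t-f\|_\rho^2=\frac{B(F_\theta)+\theta V(F_\theta)+o_P(1)}{3\pi t^6}.
$$

The squared error has order $n^{-3/4}$, and $\mathrm{Loss}(N)\asymp N^{1/12}$.

The filter is explicit. Here $W_\theta=3\xi^4+\theta$. Write $F(\xi)=\int_{-1}^1g(y)\cos(y\xi)\,dy$ with $g$ even. By Plancherel's theorem, (3) minimizes $\pi\int(3g''^2+\theta g^2)$ subject to $\int g=1$. Thus

$$
3g''''+\theta g=\text{const},\qquad g(\pm1)=g'(\pm1)=0 .
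$$

Also $B=3\pi\int_{-1}^1g'^2$ and $V=2\pi\int_0^1h^2$, where $h(y)=\int_y^1g$.

Take $k=\pi/2$ and $\theta=12k^4$. With $Z=k\sinh k-\cosh k$, the solution is

$$
g(y)=\frac k{2Z}\big(\sinh k-\cosh ky\cos ky-\sinh ky\sin ky\big).
$$

Then $B=3\pi k^3(\sinh\pi-2\pi)/(8Z^2)<19.67$. The function $h$ is convex and nonnegative on $[0,1]$, with $h(0)=\frac12$, $h(\frac12)<0.107$ and $h(1)=0$. Linear interpolation gives $V<0.342$, so $\theta^{-3/4}(B+\theta V)<1.79$.

Ridge regression has $B=3\pi/4$ and $V=\pi/4$. Its best constant is $\pi/\sqrt3>1.81$, attained at $\theta=9$. By Lemma 5.9, suitably stopped KCGM is therefore asymptotically more accurate here than ridge regression with any parameter proportional to $n^{-1/2}$.

## 5 Proof

After rescaling, $p_t$ minimizes a quadratic functional that converges to the one in (3). The main step is to show that polynomials of degree $t$ correspond in the limit to functions of exponential type at most $1$.

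Both directions use one product, whose zeros include all large eigenvalues and are nearly equispaced near the origin. Used directly, it approximates a cosine. Used for interpolation, it bounds the type of any limit. Subsections 5.2 and 5.3 carry this out, and Subsection 5.4 verifies their hypotheses.

Multiplying all inputs by a constant changes neither the fitted functions nor $\theta$ and $t_n(\theta)$. We may therefore assume $d=1$.

### 5.1 Estimates for the Limiting Filter

Constants in this subsection do not depend on $\theta$. Put

$$
e_1=2r+4\zeta-1>1,\qquad e_0=2r-2\gamma-1>-1 .
$$

The normalized weight $\bar W=W_\theta/W_\theta(1)$ is a convex combination of $\xi^{e_1}$ and $\xi^{e_0}$. Let $\tilde W(\xi)=\bar W(1+|\xi|)$ on $\mathbb R$. Then

$$
\tilde W(\xi+y)\le(1+|y|)^{e_1}\tilde W(\xi).
\tag{7}
$$

**Lemma 5.1.** *Problem (3) has a unique minimizer $F=F_\theta$, and the following hold.*

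1. *$\bar E:=\int_0^\infty F^2\bar W\asymp1$, and $(F^2+F'^2+F''^2)\tilde W\le C$ on $\mathbb R$.*
2. *$\int_K^\infty F^2\bar W\le C/K$ for $K\ge1$.*
3. *There are $\delta,c,K_0>0$ such that $\int_{\delta K}^{K/\delta}F^2\bar W\ge c/K$ for $K\ge K_0$.*

*Proof.* 1) Let $G$ be even and of type at most $1$, with $\int_0^\infty G^2\bar W<\infty$. Then $G\in L^2(\mathbb R)$. By the Paley–Wiener theorem, $G=G*\psi$ for a fixed Schwartz function $\psi$. The Cauchy–Schwarz inequality and (7) give

$$
(G^2+G'^2+G''^2)\tilde W\le C\int_0^\infty G^2\tilde W .
$$

It follows that, for a small fixed $\eta$, the interval $[0,\eta]$ carries at most half of the last integral. On $[\eta,\infty)$ we have $\tilde W\le C\bar W$. Hence $\int_0^\infty G^2\tilde W\le C\int_0^\infty G^2\bar W$.

These functions $G$ therefore form a Hilbert space on which evaluation at $0$ is bounded. This gives existence, uniqueness and $\bar E\ge c$. Testing with a fixed admissible Schwartz function gives $\bar E\le C$, and the pointwise bounds follow.

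2) For $0<\epsilon\le\frac12$, the function $F((1-\epsilon)\xi)\sin(\epsilon\xi)/(\epsilon\xi)$ is admissible. A change of variables gives

$$
\bar E\le(1-\epsilon)^{-e_1-1}\Big(\bar E-\frac34\int_{2/\epsilon}^\infty F^2\bar W\Big).
$$

This proves the claim for $K\ge4$. Part 1 covers $K<4$.

3) Let $\epsilon=1/K\le\frac14$. Obtain $F_+$ by multiplying the Fourier transform of $F$ by a fixed smooth real function that is supported in $[\frac14,2]$ and equals $1$ on $[\frac12,1]$. On the real line put

$$
G=F+2\operatorname{Re}\big[(e^{-i\epsilon\xi}-1)F_+\big].
$$

This moves the outer frequencies of $F$ inward by $\epsilon$. So $G$ is even, has type at most $1-\epsilon$, and satisfies $G(0)=1$.

Since $G(\xi/(1-\epsilon))$ is admissible, $\bar E\le(1-\epsilon)^{e_0+1}\int_0^\infty G^2\bar W$. The minimizer $F$ is orthogonal to $G-F$, and therefore

$$
\int_0^\infty(G-F)^2\bar W=\int_0^\infty G^2\bar W-\bar E\ge c\epsilon .
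$$

Let $w=\min\{1,\epsilon^2(1+|\xi|)^2\}\tilde W$. It satisfies (7) with exponent $e_1+2$. By Minkowski's inequality, convolution with a Schwartz function is bounded on $L^2(w)$, uniformly in $\epsilon$ and $\theta$. Thus

$$
c\epsilon\le\int_0^\infty(G-F)^2\bar W\le C\int_{\mathbb R}|F_+|^2w\le C\int_0^\infty F^2w .
$$

The last bound also shows that $G$ has finite norm. By parts 1 and 2, the ranges $[0,1]$, $[1,\delta K]$ and $[K/\delta,\infty)$ contribute at most $C\epsilon^2$, $C\delta\epsilon$ and $C\delta\epsilon$ to the last integral. Choose $\delta$ small and then $K_0\ge1/\delta$ large. ∎

**Lemma 5.2.** *Uniformly in $\theta>0$, $V(F_\theta)\asymp1$ and*

$$
B(F_\theta)\asymp
\begin{cases}
1,&s<s_*,\\ \log(2+\theta),&s=s_*,\\ (1+\theta)^{1-s_*/s},&s>s_* .
\end{cases}
$$

*Proof.* On $[0,1]$ we have $|1-F_\theta|\le C\xi^2$. On $[1,\infty)$ we have $\xi^{-2\gamma-4a-1}\le\xi^{e_0}\le\bar W$. Hence $V\le C$.

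For a large fixed $K$, Lemma 5.1 gives $\int_K^{2K}F_\theta^2\le CK^{-1-e_0}\le K/4$. Then $\int_K^{2K}(1-F_\theta)^2\ge K/4$, so $V\ge c$.

The part of $B$ over $[0,1]$ is $\asymp1$. For $\xi\ge1$,

$$
\frac{\xi^{4\zeta-4a-1}}{\bar W(\xi)}\asymp\xi^{-2r-4a}\min\{\xi^{2s},1+\theta\}.
$$

Apply parts 2 and 3 of Lemma 5.1 at dyadic $K$. The intervals in part 3 have bounded overlap, so

$$
B(F_\theta)\asymp\sum_{K=1,2,4,\dots}K^{-2s_*}\min\{K^{2s},1+\theta\}.
$$

Summing gives the three cases. ∎

### 5.2 Polynomials with Prescribed Zeros

Put $\beta=1/(2\gamma)$ and $\chi(y)=\frac2{1+\beta}y^{-\beta}$. Let $\vartheta$ be uniform on $[0,\pi/2]$. For $0<\ell\le\infty$, define the measure

$$
\nu_\ell=\int_0^\ell\operatorname{Law}\big(\chi(y)\cos\vartheta\big)\,dy .
$$

It has mass $\ell$ and density $\varrho_\ell(v)=\frac2\pi\int_0^\ell\mathbf 1_{\{\chi(y)>v\}}(\chi(y)^2-v^2)^{-1/2}dy$. Since $\mathbb E\cos^{2\gamma}\vartheta=k_\gamma$,

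$$
\nu_\infty(v,\infty)=k_\gamma(\chi(1)/v)^{2\gamma}.
\tag{8}
$$

Let $\ell<\infty$. Then $\varrho_\ell\le\varrho_\infty$, with equality on $[\chi(\ell),\infty)$. The density $\varrho_\ell$ is positive, bounded, and continuous at $0$, where it equals $\ell^{1+\beta}/\pi$.

The logarithmic integral of an arcsine law is constant on its interval and larger outside. Therefore

$$
\Pi_\ell(v):=\int\log|1-v^2/z^2|\,d\nu_\ell(z)\ge0,\quad\text{with equality for }0\le v\le\chi(\ell).
\tag{9}
$$

In this subsection and the next, everything is deterministic and indexed by $n$. We are given integers $t\to\infty$ and finite sets of positive numbers, called *nodes*. The *degree* of an even polynomial means its degree in $\xi^2$. We assume:

**(H1)** For each $v>0$, $t^{-1}\#\{\text{nodes}>vt\}\to\nu_\infty(v,\infty)$. For large $n$, these nodes are at mutual distances at least $c(v)>0$.

Fix $\ell<\infty$ and $0<v_0<\chi(\ell)$. Put $\phi(\xi)=t\,\nu_\ell[0,\xi/t]$, $k_0=\lfloor\phi(v_0t)\rfloor$ and $X=\phi^{-1}(k_0)$. Then $X\sim v_0t$. An *$\ell$-configuration* is a finite sequence $z_1<z_2<\cdots$ such that:

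- (a) $|\phi(z_k)-(k-\frac12)|\le\frac14$ for $k\le k_0$;
- (b) the other $z_k$ are nodes above $v_0t$ and include all nodes in $[\chi(\ell)t,\infty)$;
- (c) the counting function $Z(\xi)=\#\{k:z_k\le\xi\}$ satisfies $\sup|Z-\phi|=o(t)$.

Every choice in (a) can be completed to a configuration. Divide $[v_0,\chi(\ell)]$ into equal intervals $I$, and keep $\lfloor t\nu_\ell(I)\rfloor$ nodes of $tI$, or all of them if there are fewer. If the number of intervals grows slowly enough, (c) follows from (H1) and $\nu_\ell\le\nu_\infty$.

A configuration has $\ell t+o(t)$ points. They satisfy $z_1\ge c$ and $z_{k+1}-z_k\ge c$, and $|Z-\phi|\le1$ on $[0,X]$. Define

$$
L(\xi)=\prod_k(1-\xi^2/z_k^2).
$$

For $\xi\ge0$, let $L^*(\xi)$ be this product without the factor of a point $z_*$ nearest to $\xi$.

**Lemma 5.3.** *There is an absolute constant $C_0$ with the following property. For every sequence of $\ell$-configurations and every $v_1>0$, there are $C$ and $\epsilon_n\to0$ such that*

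$$
\big|\log|L^*(\xi)|-t\,\Pi_\ell(\xi/t)\big|\le C_0\log(2+\xi)+C+\epsilon_n\xi^2/t,\qquad0\le\xi\le v_1t .
$$

*Proof.* Let $g(z)=\log|1-\xi^2/z^2|$, so that $t\,\Pi_\ell(\xi/t)=\int g\,d\phi$. For $\eta>0$ define

$$
g_\eta(z)=\log\frac{(|z-\xi|\vee\eta)\,((z+\xi)\vee\eta)}{(z\vee\eta)^2}.
$$

On $[0,2\xi+\eta]$, the logarithm of each factor has variation at most $2\log(1+3\xi/\eta)$. Beyond this interval, $g_\eta=g$ increases to $0$ and is at least $\log\frac34$. So the variation and the supremum of $|g_\eta|$ are at most an absolute multiple of $\log(2+\xi/\eta)$.

Since $\phi'$ is bounded, $\int|g-g_\eta|\,d\phi\le C\eta$. Separation of the points gives $\sum_{z_k\ne z_*}|g-g_\eta|(z_k)\le C\eta$. Integration by parts now bounds the left side of the lemma by

$$
C\eta+|g_\eta(z_*)|+\int|Z-\phi|\,|dg_\eta| .
$$

If $\xi\le X/3$, take $\eta=1$. On $[0,X]$ use $|Z-\phi|\le1$. On $[X,\infty)$ use (c) and the bound $2\xi^2/X^2$ for the variation of $g_\eta$. This gives the claim.

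If $X/3\le\xi\le v_1t$, take $\eta=\epsilon t$. The bound is $C\epsilon t+o(t)$ for every $\epsilon>0$. It is therefore $o(t)=o(\xi^2/t)$, uniformly in this range. ∎

**Lemma 5.4.** *Fix $\ell>0$ and an integer $J\ge1$. There are even polynomials $G_\ell$ and $D_\ell$, equal to $1$ at $0$ and having only real zeros, that vanish at all nodes in $[\chi(\ell)t,\infty)$ and have the following properties.*

1. *$G_\ell$ has degree $\ell t+o(t)$ and converges locally uniformly to $\cos(\ell^{1+\beta}\xi)$. At every node, $|G_\ell(\xi)|\le C(1+\xi)^{C_0+2}$.*
2. *$D_\ell$ has degree $(J+2)\ell t+o(t)$. It converges locally uniformly to a function $D$ with $|D(\xi)|\le\min\{1,C\xi^{-J}\}$ for $\xi>0$. At every node, $|D_\ell(\xi)|\le C(1+\xi)^{C_0+2-J}e^{-c\xi^2/t}$.*

*Proof.* Take an $\ell$-configuration with $\phi(z_k)=k-\frac12$ for $k\le k_0$. For fixed $k$ we have $z_k\to\pi(k-\frac12)/\ell^{1+\beta}$, and $z_k\ge ck$ for all $k$. Hence $L(\xi)\to\cos(\ell^{1+\beta}\xi)$ locally uniformly.

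Put $Y=\chi(\ell)t$. By (9) and Lemma 5.3, $|L(\xi)|\le C(1+\xi)^{C_0+2}e^{\epsilon_n\xi^2/t}$ on $[0,Y]$. With $k=\lceil\ell t\rceil$, define

$$
G_\ell=L\cdot\Big(1-\frac{\xi^2}{Y^2}\Big)^{\lceil\epsilon_n\chi(\ell)^2t\rceil},\qquad
D_\ell=G_\ell\cdot\Big(1-\frac{\xi^2}{Y^2}\Big)^{k}\Big(\frac{\sin((2k+1)\arcsin(\xi/Y))}{(2k+1)\xi/Y}\Big)^{J}.
$$

The powers of $1-\xi^2/Y^2$ tend to $1$ locally uniformly. On $[0,Y]$ they are at most $e^{-\epsilon_n\xi^2/t}$ and $e^{-c\xi^2/t}$, respectively.

The last fraction is an even polynomial of degree $k$ with real zeros. Its modulus on $[0,Y]$ is at most $\min\{1,C/\xi\}$, and it converges to $\sin(c'\xi)/(c'\xi)$ with $c'=2\ell/\chi(\ell)$. All claims follow. ∎

### 5.3 Deterministic Analysis

Let $\mu_n$ be finite measures supported on the nodes. We assume that for some $M,c>0$ and all large $n$:

**(H2)** $\int(1+\xi)^{-M}d\mu_n$ is bounded, and $\mu_n\to W_\theta\,d\xi$ vaguely on $[0,\infty)$.

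**(H3)** $\mu_n[\frac l{10},\frac{l+1}{10}]\ge c\,l^{-M}$ for integers $1\le l\le ct$. For each $v>0$, eventually every node above $vt$ has mass at least $t^{-M}$.

**Proposition 5.5.** *Assume (H1)–(H3). Let $F_n$ minimize $\int F_n^2d\mu_n$ among even polynomials of degree at most $t$ with $F_n(0)=1$. Then $F_n\to F_\theta$ locally uniformly on $\mathbb C$, and $\int F_n^2d\mu_n\to E_\theta$.*

*Proof.* Eventually $\mu_n$ has more than $t$ atoms, so $F_n$ is unique and has only real zeros. Fix an integer $J\ge M+2C_0+5$.

*Step 1: an upper bound for the minimum.* Fix $\epsilon\in(0,1)$, and choose $\ell>0$ with $(1-\epsilon)^{1/(1+\beta)}+(J+2)\ell<1$. Consider a finite sum

$$
G(\xi)=\sum_ic_i\cos(\ell_i^{1+\beta}\xi),\qquad G(0)=1,\quad0<\ell_i^{1+\beta}\le1-\epsilon .
$$

The polynomial $D_\ell\sum_ic_iG_{\ell_i}$ eventually has degree at most $t$. It converges locally uniformly to $DG$, and its square is at most $C(1+\xi)^{-M-1}$ at the nodes. By (H2),

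$$
\limsup\int F_n^2d\mu_n\le\int_0^\infty D^2G^2W_\theta .
\tag{10}
$$

Since $e_1>1$, the function $F_\theta$ is integrable. Hence $F_\theta(\xi)=\int_0^1g(y)\cos(y\xi)\,dy$ with $g$ continuous. Take Riemann sums for $F_\theta((1-\epsilon)\xi)$ and normalize them at $0$. They are functions $G$ as above, are uniformly bounded, and converge pointwise.

As $D^2W_\theta$ is integrable and $|D|\le1$, dominated convergence bounds the left side of (10) by

$$
\int_0^\infty F_\theta((1-\epsilon)\xi)^2W_\theta\,d\xi\le(1-\epsilon)^{-e_1-1}E_\theta .
$$

Letting $\epsilon\to0$ gives $\limsup\int F_n^2d\mu_n\le E_\theta$.

*Step 2: an upper bound for the type.* Fix $\ell'>1$ with $w:=\ell'^{\,1+\beta}<2$, and choose $\ell>0$ with $1+(J+2)\ell<\ell'$. Take $v_0$ so small that $\varrho_{\ell'}\le1$ on $[0,v_0]$ and $10v_0$ is below the constant $c$ of (H3).

For $\ell'$-configurations, each window in (a) then has length at least $\frac12$ and lies in $[\frac14,v_0t]$. It contains one of the intervals in (H3). By Step 1, it therefore contains a node $z_k$ with

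$$
F_n(z_k)^2\le C(1+z_k)^M .
\tag{11}
$$

Complete these nodes to an $\ell'$-configuration. The added nodes exceed $v_0t$, so they satisfy (11) by the second part of (H3).

The degree of $Q=F_nD_\ell$ is eventually smaller than the number of points. Lagrange interpolation in the variable $\xi^2$ gives

$$
Q(\xi)=L(\xi)\sum_k\frac{Q(z_k)}{L^*(z_k)\,(1-\xi^2/z_k^2)} .
$$

The terms with $z_k\ge\chi(\ell)t$ vanish. For the others, (9), (11) and Lemmas 5.3 and 5.4 give, for large $n$,

$$
\Big|\frac{Q(z_k)}{L^*(z_k)}\Big|\le C(1+z_k)^{M/2+2C_0+2-J}e^{(\epsilon_n-c)z_k^2/t}\le Ck^{-2}.
$$

Hence $|Q(iy)|\le CL(iy)$ for real $y$. Since $F_n$ and $D_\ell$ have only real zeros, $D_\ell(iy)\ge1$ and

$$
|F_n(\xi)|\le F_n(i|\xi|)\le C\prod_k(1+|\xi|^2/z_k^2),\qquad\xi\in\mathbb C .
$$

As $z_k\ge ck$, the $F_n$ form a normal family. Moreover, $\liminf z_k\ge\pi(k-\frac34)/w$ for fixed $k$. The product formula for $\sinh$ shows that every limit is bounded by $C(1+|\xi|^2)e^{w|\xi|}$. Letting $\ell'\downarrow1$, we conclude that every limit is admissible.

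*Step 3: identification.* Let $F_n\to F$ along a subsequence. By vague convergence and Step 1, along this subsequence,

$$
E_\theta\le\int_0^\infty F^2W_\theta\le\liminf\int F_n^2d\mu_n\le E_\theta .
$$

Uniqueness in (3) gives $F=F_\theta$, and both claims follow. ∎

### 5.4 Probabilistic Estimates

Fix $\theta$, put $\lambda=\lambda_n(\theta)$, and let $t$ be as in Theorem 3.1. Write

$$
A=I+\mathcal U/\lambda,\qquad A_0=I+\mathcal T/\lambda,\qquad\bar\xi_j=\sqrt{\tau_j/\lambda}.
$$

Let $\lambda\xi_1^2\ge\lambda\xi_2^2\ge\cdots$ be the eigenvalues of $\mathcal U$, padded with zeros. The nodes are the positive $\xi_j$, with orthonormal eigenvectors $u_j$. Sums involving $\xi_j$ run over these indices.

We use the following principle. A quantity is $o_P(1)$ if it tends to zero along every sequence of outcomes on which finitely many given $o_P(1)$ quantities tend to zero and finitely many given $O_P(1)$ quantities stay bounded.

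Let $k$ be continuous on $(0,\infty)$, with $|k(\xi)|\le C\min\{\xi^{-4\zeta+\epsilon},\xi^{-4\zeta-\epsilon}\}$ for some $\epsilon>0$. Assumption 2, with a dyadic bound at both ends, gives

$$
\frac1{R^2\lambda^{2\zeta}}\sum_jk(\bar\xi_j)f_j^2\to4\zeta\int_0^\infty k(\xi)\,\xi^{4\zeta-1}d\xi .
\tag{12}
$$

**Lemma 5.6.** *The following hold.*

1. *The quantities $\sup_j|\xi_j-\bar\xi_j|$, $\|A_0^{-1/2}AA_0^{-1/2}-I\|$ and $\lambda^{-1/2}\|\mathcal S_{\mathbf x}(I-P)\|$ are $o_P(1)$.*
2. *$\|A^{-p}A_0^p\|=O_P(1)$ for $-\frac12\le p\le\alpha$.*
3. *Let $-\frac12\le p<\alpha$, and let $\Phi$ be continuous on $[0,\infty)$ with $(1+u)^{p+1/2}\Phi(u)\to0$ at infinity. Then $\|A_0^{1/2}(\Phi(\mathcal U/\lambda)-\Phi(\mathcal T/\lambda))A_0^p\|=o_P(1)$.*
4. *If $k$ is continuous and $|k(\xi)|\le C\min\{\xi^2,1\}$, then $\lambda^\gamma\sum_jk(\xi_j)\to2\gamma\int_0^\infty k(\xi)\xi^{-2\gamma-1}d\xi$ in probability.*

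*Proof.* 1) By the operator Bernstein inequality [10, Appendix B.3], for each $\eta\ge\eta_0:=(\log n)/n$, with probability at least $1-1/n$,

$$
\|(\mathcal T+\eta)^{-1/2}(\mathcal T_{\mathbf x}-\mathcal T)(\mathcal T+\eta)^{-1/2}\|\le C\sqrt{\eta_0/\eta}.
$$

Take a union bound over $\eta=2^i\eta_0\le2\kappa^2$. For a unit vector $w$, use the smallest such $\eta\ge\|\mathcal T^{1/2}w\|^2$. This gives $\big|\|\mathcal S_{\mathbf x}w\|-\|\mathcal T^{1/2}w\|\big|\le C\sqrt{\eta_0}$.

Since $s>1$, we have $\eta_0=o(\lambda)$. Assumption 4 now gives the third claim, and also

$$
\sup_{\|w\|=1}\big|\|\mathcal U^{1/2}w\|-\|\mathcal T^{1/2}w\|\big|\le C\sqrt{\eta_0}+\|\mathcal T^{1/2}(I-P)\|=o_P(\sqrt\lambda).
$$

The first claim follows by the min–max principle, and the second by comparing quadratic forms.

2) By the Cordes inequality, $\|X^pY^p\|\le\|XY\|^p$ for $X,Y\succeq0$ and $0\le p\le1$, it suffices to treat the endpoints. Part 1 covers $p=\pm\frac12$.

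If $\alpha=\zeta\ge1$, then $\|\mathcal U-\mathcal T\|\le\|\mathcal T_{\mathbf x}-\mathcal T\|+2\|(I-P)\mathcal T\|=O_P(\lambda^\zeta)$. The map $X\mapsto X^\zeta$ is Lipschitz on bounded sets of positive operators [10, Section 5.2]. Hence $\|A^{-\zeta}A_0^\zeta\|\le1+C\lambda^{-\zeta}\|\mathcal U-\mathcal T\|=O_P(1)$.

3) By part 2, the norm is at most $O_P(1)\sup_u(1+u)^{p+1/2}|\Phi(u)|$. We may therefore assume that $\Phi$ has compact support. Put $\Psi=(1+u)\Phi$. Then

$$
\Delta:=A_0^{1/2}\big(\Phi(\mathcal U/\lambda)-\Phi(\mathcal T/\lambda)\big)
=A_0^{1/2}(A^{-1}-A_0^{-1})\Psi(\mathcal U/\lambda)+A_0^{-1/2}\big(\Psi(\mathcal U/\lambda)-\Psi(\mathcal T/\lambda)\big).
$$

The first term is $o_P(1)$ by part 1. So is the second, because $\Psi$ is a uniform limit of polynomials in $(1+u)^{-1}$. Part 2 gives $\|\Delta A_0^\alpha\|=O_P(1)$. Splitting the spectrum of $A_0$ at $K\ge1$ yields

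$$
\|\Delta A_0^p\|\le K^{|p|}\|\Delta\|+K^{p-\alpha}\|\Delta A_0^\alpha\| .
$$

Let $n\to\infty$ and then $K\to\infty$.

4) By part 1, $\lambda^\gamma\#\{j:\xi_j>\xi\}\to\xi^{-2\gamma}$ in probability for each $\xi>0$. This handles the sum over $\xi_j>\epsilon$. For the rest,

$$
\sum_{\xi_j\le\epsilon}\xi_j^2\le2\epsilon^2\operatorname{tr}\big(\mathcal T_{\mathbf x}(\mathcal T_{\mathbf x}+\epsilon^2\lambda)^{-1}\big).
$$

By concavity of this trace, the right side has mean at most $C\epsilon^{2-2\gamma}\lambda^{-\gamma}$. ∎

Let $b_f=P\mathcal S_{\mathbf x}^*\bar f$ be the noiseless part of $b$.

**Lemma 5.7.** *Let $q$ be continuous on $[0,\infty)$. Suppose that $uq(u)=c_0-\Phi(u)$, where $c_0$ is a constant and $|\Phi(u)|\le C(1+u)^{-\zeta'}$ for some $\zeta'>\zeta$. Then*

$$
\big\|A_0^{1/2}\big(q(\mathcal U/\lambda)b_f-q(\mathcal T/\lambda)\mathcal S^*f\big)\big\|=o_P(\lambda^{\zeta+1/2}).
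$$

*Proof.* Fix $\epsilon\in(0,1)$. Write $f=\mathcal S\omega_*+g$, where $g$ collects the components with $\tau_j\le\epsilon\lambda$. Then

$$
b_f=\mathcal U\omega_*+P\mathcal S_{\mathbf x}^*\big(\bar g+\mathcal S_{\mathbf x}(I-P)\omega_*\big),\qquad\mathcal S^*f=\mathcal T\omega_*+\mathcal S^*g .
$$

Since $(1+u)q(u)$ is bounded, the operators $A_0^{1/2}q(\mathcal U/\lambda)P\mathcal S_{\mathbf x}^*$ and $A_0^{1/2}q(\mathcal T/\lambda)\mathcal S^*$ have norm $O_P(\sqrt\lambda)$. Also $\mathbb E\|\bar g\|^2=\|g\|_\rho^2\le C(\epsilon\lambda)^{2\zeta}$. The terms involving $g$ thus contribute $\epsilon^\zeta O_P(\lambda^{\zeta+1/2})$, uniformly in $\epsilon$.

For every $p>\zeta-\frac12$, Assumption 2 gives

$$
\|\mathcal T^{-p}\omega_*\|\le C_\epsilon\lambda^{\zeta-1/2-p},\qquad\|A_0^{-p}\omega_*\|\le C_\epsilon\lambda^{\zeta-1/2}.
\tag{13}
$$

Take $p=\alpha$. Assumption 4 and Lemma 5.6 show that

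$$
\|\mathcal S_{\mathbf x}(I-P)\omega_*\|\le C\,\|\mathcal S_{\mathbf x}(I-P)\|\,\|(I-P)\mathcal T^{1/2}\|\,\|\mathcal T^{-\alpha}\omega_*\|=o_P(\lambda^\zeta).
$$

The remaining term is $\lambda A_0^{1/2}(\Phi(\mathcal T/\lambda)-\Phi(\mathcal U/\lambda))\omega_*$. Choose $p$ with $\zeta-\frac12<p<\min\{\alpha,\zeta'-\frac12\}$. By (13) and part 3 of Lemma 5.6, this term is $o_P(\lambda^{\zeta+1/2})$. Finally let $\epsilon\to0$. ∎

Define the rescaled spectral measures

$$
\mu_n^0=\frac1{R^2\lambda^{2\zeta+1}}\sum_j\langle b,u_j\rangle^2\delta_{\xi_j},\qquad\mu_n=\xi^{2r-2}\mu_n^0 .
$$

**Lemma 5.8.** *We have*

$$
\int(1+\xi)^{-4\zeta-5/2}d\mu_n^0=O_P(1).
\tag{14}
$$

*For each $\delta>0$ there are events $\Omega_n$ with $\liminf\mathbb P(\Omega_n)\ge1-\delta$, such that (H1)–(H3) hold along every sequence of outcomes taken from $\Omega_n$.*

*Proof.* Condition on the inputs and on $P$. Then $\langle b,u_j\rangle=\langle b_f,u_j\rangle+\sigma\sqrt{\lambda/n}\,\xi_jg_j$, with independent standard Gaussian $g_j$. By (4), the $j$-th mass of $\mu_n^0$ is

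$$
\theta\lambda^\gamma\xi_j^2(g_j+h_j)^2,
\tag{15}
$$

where the $h_j$ are fixed under the conditioning.

*Condition (H1).* By (1) and (8),

$$
\#\{j:\bar\xi_j>vt\}\sim(\lambda v^2t^2)^{-\gamma}\sim t\,\nu_\infty(v,\infty).
$$

Assumption 3 and $\lambda^\gamma\asymp t^{-1-2\gamma}$ give

$$
\bar\xi_j-\bar\xi_{j+1}\asymp\lambda^\gamma\bar\xi_j^{\,1+2\gamma}\asymp(\bar\xi_j/t)^{1+2\gamma}.
\tag{16}
$$

Part 1 of Lemma 5.6 transfers the count and the separation to the $\xi_j$.

*Condition (H2).* Let $\psi$ be continuous with compact support in $[0,\infty)$, and expand (15) in $\int\psi^2d\mu_n^0$.

- The signal term tends to $4\zeta\int\psi^2\xi^{4\zeta+1}d\xi$, by (12) and Lemma 5.7 with $q(u)=\psi(\sqrt u)$.
- The conditional mean of the noise term tends to $2\gamma\theta\int\psi^2\xi^{1-2\gamma}d\xi$, by part 4 of Lemma 5.6.
- The cross term is centered. It and the noise term have conditional variance $O_P(\lambda^\gamma)$.

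Hence $\mu_n\to W_\theta\,d\xi$ in probability in the vague topology, which is metrizable. The same estimates with $q(u)=(1+u)^{-\zeta-9/8}$ give $\|A^{-\zeta-5/8}b\|=O_P(\lambda^{\zeta+1/2})$. This is (14).

*Condition (H3).* For any set of $k\ge1$ indices and $\epsilon\le1/e$,

$$
\mathbb P\Big(\sum(g_j+h_j)^2\le\epsilon k\Big)\le(e\epsilon)^{k/2}\le\sqrt{e\epsilon}.
\tag{17}
$$

This follows from Markov's inequality and $\mathbb E\exp(-(g+h)^2/(2\epsilon))\le\sqrt\epsilon$.

Let $1\le l\le ct$ with $c$ small. By (16), the middle half of $[\frac l{10},\frac{l+1}{10}]$ contains at least $\max\{1,c'\lambda^{-\gamma}l^{-3}\}$ of the $\bar\xi_j$. When $\sup_j|\xi_j-\bar\xi_j|\le\frac1{40}$, the corresponding nodes lie in the interval. Apply (17) with $\epsilon l^{-4}$ and sum over $l$. Outside an event of probability $C\sqrt\epsilon$, each such interval has mass at least $c''\epsilon l^{-7}$.

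Finally, (17) shows that $(g_j+h_j)^2\ge\lambda^{3\gamma}$ for all $j\le\lambda^{-\gamma}$, with probability tending to $1$. These indices eventually include all nodes above $vt$, whose masses are then at least $\theta\lambda^{4\gamma}\ge t^{-13}$. ∎

**Lemma 5.9.** *Let $F$ be a filter with $|F(\xi)|\le C(1+|\xi|)^{-2\zeta'}$ for some $\zeta'>\zeta$. Let $\bar\omega^{F}$ be the mean of $\omega^{F,\lambda}$ over $N$ machines, with $N$ fixed. Then*

$$
\|\mathcal L^{-a}(\mathcal S\bar\omega^F-f)\|_\rho^2=R^2\lambda^{2(\zeta-a)}\Big(B(F)+\frac\theta NV(F)+o_P(1)\Big).
$$

*Proof.* We use

$$
\|\mathcal L^{-a}\mathcal Sw\|_\rho\le\lambda^{1/2-a}\|A_0^{1/2}w\| .
\tag{18}
$$

Apply Lemma 5.7 with $q$ from (2). On each machine, the noiseless part of the error is

$$
-\mathcal L^{-a}F(\sqrt{\mathcal L/\lambda})f+o_P(\lambda^{\zeta-a}).
$$

By (12), the first term has squared norm $R^2\lambda^{2(\zeta-a)}(B(F)+o(1))$.

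Given all inputs and projections, the noise parts are independent centered Gaussian vectors. By (18), each covariance has norm $O_P(\lambda^{-2a}/n)=o_P(\lambda^{2(\zeta-a)})$. Its trace is

$$
\frac{\sigma^2\lambda^{-2a}}n\sum_j\frac{(1-F(\xi_j))^2}{\xi_j^2}\,\big\langle u_j,(\mathcal T/\lambda)^{1-2a}u_j\big\rangle .
$$

Lemma 5.6 gives $(1-\epsilon)\mathcal U-\epsilon\lambda\preceq\mathcal T\preceq(1+\epsilon)\mathcal U+\epsilon\lambda$ with $\epsilon=o_P(1)$. For $a<\frac12$, the function $u^{1-2a}$ is operator monotone and subadditive. So the inner product is $\xi_j^{2-4a}+o_P(1)(1+\xi_j^2)$, uniformly in $j$. For $a=\frac12$ it equals $1$.

By (4) and part 4 of Lemma 5.6, the trace is $R^2\lambda^{2(\zeta-a)}(\theta V(F)+o_P(1))$. Averaging divides it by $N$. The covariance norm is negligible compared with the trace, so Chebyshev's inequality shows that the squared norm of the noise concentrates and that its inner product with the bias is negligible. ∎

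### 5.5 Deriving Main Results

*Proof of Theorem 3.1.* The polynomial $F_n(\xi)=p_t(\lambda\xi^2)$ is the minimizer in Proposition 5.5, and $\mathrm{res}_t^2=R^2\lambda^{2\zeta+r}\int F_n^2d\mu_n$. Part 1 follows from that proposition and Lemma 5.8. The proposition is deterministic, so $t$ may depend on the labels.

For part 2, we have

$$
\lambda\,\|A^{1/2}(\omega_t-\omega^{F_\theta,\lambda})\|^2=R^2\lambda^{2\zeta}\int(1+\xi^2)\,\frac{(F_n-F_\theta)^2}{\xi^4}\,d\mu_n^0 .
$$

The function $(F_n-F_\theta)/\xi^2$ is entire. By part 1 and the maximum principle, it tends to $0$ in probability, uniformly on $[0,K]$. With (14), the integral over $[0,K]$ is $o_P(1)$.

Lemma 5.1 gives $F_\theta^2\le C_\theta(1+\xi)^{-4\zeta-1}$. For $K\ge1$, the integral over $(K,\infty)$ is therefore at most

$$
4K^{-2}\int F_n^2\,d\mu_n+C_\theta\int_K^\infty\xi^{-4\zeta-3}d\mu_n^0\le K^{-1/2}O_P(1).
$$

Let $K\to\infty$, and use (18) and Lemma 5.6. This proves part 2. Part 3 follows from part 2 and Lemma 5.9 with $N=1$ and $\zeta'=\zeta+\frac14$. ∎

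*Proof of Corollary 3.2.* The quantity $E_\theta$ is an infimum of affine functions of $\theta$ with nonnegative coefficients. It is therefore continuous on $(0,\infty)$, and $E_\theta/\theta$ is nonincreasing. Since $(2\zeta+r)/s>1$, the right side of (5) decreases strictly from $\infty$ to $0$.

Let $\theta$ solve (5), and take $\theta'<\theta<\theta''$. By Theorem 3.1, with probability tending to $1$, the residual is above the threshold at $\lfloor t_n(\theta')\rfloor$ and below it at $\lfloor t_n(\theta'')\rfloor$. The residual is nonincreasing in $t$, so $\hat t$ lies between these numbers. Let $\theta'$ and $\theta''$ tend to $\theta$. ∎

*Proof of Theorem 3.3.* Apply part 2 of Theorem 3.1 on each machine, and then Lemma 5.9. This gives (6).

It remains to estimate $C_N$. Put $\gamma'=\gamma+2a$. Then $2(\zeta-a)=s-\gamma'$ and $\gamma'<\min\{s,s_*\}$. By Lemma 5.2, the expression minimized in $C_N$ is bounded below by a constant for $\theta\le1$.

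For $\theta=z^s\ge1$ and $s\ne s_*$, that expression is

$$
\asymp z^{\gamma'}\big(z^{-\min\{s,s_*\}}+N^{-1}\big).
$$

Balancing the two terms gives $C_N\asymp N^{-1+\gamma'/\min\{s,s_*\}}$.

For $s=s_*$, the expression is $\asymp z^{\gamma'}(z^{-s}\log(1+z)+N^{-1})$. Its terms balance at $z^s\asymp N\log N$, which gives $C_N\asymp N^{-1}(N\log N)^{\gamma'/s}$.

Dividing by $C_1N^{-1+\gamma'/s}$ yields the three cases. ∎
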